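\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\us}{{\underline s}}
\allowdisplaybreaks

\title{Sliced Wasserstein Flows with Finitely Many Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noisy sliced Wasserstein flow is a generative model in which $N$ particles move according to their ranks along one-dimensional projections. When they introduced it in 2019, Liutkus, \c{S}im\c{s}ekli, Majewski, Durmus and St\"oter conjectured that the particles approximate the mean-field flow at rate $N^{-1/2}$ at all times. We prove this conjecture, with a constant independent of time, in every dimension, for every positive noise level and for every compactly supported target. The rate is optimal. The drift can be discontinuous in both the position and the measure, so the usual theory of propagation of chaos does not apply. In place of regularity we use a sensitivity argument that Rodr\'iguez-V\'itores, Lalanne and Loubes developed for differential privacy. We also obtain uniqueness and exponential stability of the flow, and an error bound for the time-discrete algorithm that holds for any number of iterations.
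\end{abstract}

\section{Introduction}

Optimal transport gives a natural way to move a cloud of points towards a data distribution. It is costly in high dimension, but on the line it amounts to sorting. Sliced methods exploit this by averaging one-dimensional problems. Write $\rho^\theta$ for the image of a probability measure $\rho$ on $\R^d$ under $x\mapsto\theta\cdot x$. Given a probability measure $\sigma$ on the unit sphere, usually the uniform one, the sliced Wasserstein distances are defined by $SW_p^p(\rho,\nu)=\int W_p^p(\rho^\theta,\nu^\theta)\,\sigma(d\theta)$.

Liutkus et al.\ \cite{liutkus} proposed to generate samples resembling a target $\nu$ by following the Wasserstein gradient flow of
\[
\cF(\mu)=\tfrac12SW_2^2(\mu,\nu)+\lambda\int\mu\log\mu,\qquad\lambda>0 .
\]
Let $F^\mu_\theta$ be the distribution function of $\mu^\theta$ and $Q_\theta$ the quantile function of $\nu^\theta$. The flow is the law $\mu_t$ of the McKean--Vlasov diffusion
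\begin{equation}\label{eq:mv}
dX_t=v[\mu_t](X_t)\,dt+\sqrt{2\lambda}\,dW_t,\qquad
v[\mu](x)=\int\big(Q_\theta(F^\mu_\theta(\theta\cdot x))-\theta\cdot x\big)\,\theta\,\sigma(d\theta).
\end{equation}
Since $\mu_t$ is unknown, one simulates the particle system
\begin{equation}\label{eq:particles}
dX^i_t=v[\mu^N_t](X^i_t)\,dt+\sqrt{2\lambda}\,dW^i_t,\qquad\mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},
\end{equation}
with independent Brownian motions and independent initial positions of law $\mu_0$.

For classical mean-field models, $\mu^N_t$ approaches $\mu_t$ at rate $O(1/\sqrt N)$ for all $t$. Liutkus et al.\ point out that the existing theory does not cover their drift, and conjecture that the same behavior holds for it \cite[Section 3.2]{liutkus}. Their own error analysis is restricted to $N=\infty$ and a finite horizon. In this work we prove the conjecture.

Our starting point comes from privacy. Rodr\'iguez-V\'itores, Lalanne and Loubes \cite[Theorem 4.1]{rll} showed that replacing one of $n$ data points changes a sliced Wasserstein gradient by $O(1/n)$, even though every rank may change. Their reason is that the changes all have the same sign. The sum of their absolute values is then the absolute value of their sum, which conservation of mass controls. We apply this argument to each quantile level separately. It shows that the \emph{flux} of the interaction is Lipschitz in the measure, although the velocity is not even continuous.

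\subsection{Contributions}

\textbf{1) A sensitivity bound and a dimension-free mean-field limit.}
We bound the total error in the drifts of the particles by the errors in the masses of deterministic half-spaces (Section \ref{sec:sens}). This gives well-posedness of \eqref{eq:mv}. On bounded time intervals it also gives the rate $N^{-1/2}$, with an explicit constant that does not depend on $d$ (Theorem \ref{thm:finite}).

\textbf{2) The optimal rate, uniformly in time.}
We show that any two solutions of \eqref{eq:mv} approach each other exponentially fast, in proportion to their initial distance (Theorem \ref{thm:stab}). The conjecture follows (Theorem \ref{thm:main}). The noise may be arbitrarily small, and the target may be discrete or singular.

\textbf{3) A guarantee for the generative algorithm.}
With $N$ particles, step $h$ and $n$ data points, the error with respect to the flow is $O(N^{-1/2}+\sqrt h\log(e/h)+n^{-1/2})$, whatever the number of iterations (Section \ref{sec:algo}).

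\subsection{Related Work}

The flow without noise was constructed by Bonnotte \cite{bonnotte}. Cozzi and Santambrogio studied its long-time behavior \cite{cs24}. They recently proved its uniqueness among bounded densities, under a lower bound on the projected densities of the target \cite{cs26}. These results concern $\lambda=0$ and $N=\infty$. For $\lambda>0$, existence of a flow on a ball is proved in \cite{liutkus} for smooth positive targets, and a private variant appears in \cite{sebag}. We know of no earlier rate for \eqref{eq:particles} with a general target in dimension $d\ge2$, even on a bounded time interval.

For $d=1$, \eqref{eq:particles} is a rank-based diffusion with confinement. Without confinement, the rate $N^{-1/2}$ on bounded intervals is due to Kolli and Shkolnikov \cite{ks} and to Bencheikh and Jourdain \cite{bj}, for drifts that are at least continuous in the rank. The latter also obtain a bias $O(1/N+h)$ in the Lipschitz case. As in \cite{bj}, we compare mild formulations. The one-dimensional proofs use a closed conservation law for the distribution function, which the projections of \eqref{eq:mv} do not satisfy in general.

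Equation \eqref{eq:mv} is also a mean-field Langevin dynamics with convex energy. For smooth energies, convergence to equilibrium is proved in \cite{nws,chizat}, whose entropy argument we reuse, and uniform-in-time propagation of chaos in \cite{crw}. Arnese and Lacker \cite{al} obtain sharp rates for the marginals. They assume six bounded derivatives and, for uniformity in time, displacement monotonicity and a weak interaction. The well-posedness theory for measurable drifts in \cite{lacker} asks for Lipschitz dependence on the measure in total variation, uniformly in $x$. Appendix \ref{app:counter} shows that all these regularity assumptions fail for \eqref{eq:mv}.

We borrow two further ideas. The passage from linearized stability to long-time estimates appears, for regular coefficients, in \cite{dt,cormier}. Our norm on random measures, and the telescoping of local errors along a stable semigroup, come from the analysis of particle filters \cite{dmg}.

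\section{Sliced Wasserstein Flows}

Throughout, $d\ge1$, $\lambda>0$, and $\nu$ is supported in the closed ball of radius $R>0$ centered at $0$. The support of $\sigma$ spans $\R^d$. Hence $\Sigma=\int\theta\theta^T\sigma(d\theta)$ satisfies $\gamma I\le\Sigma\le I$ for some $\gamma>0$. Distribution functions are right-continuous, quantile functions are left-continuous, and $Q_\theta(0)=Q_\theta(0+)$. The drift splits as
\[
v[\rho](x)=-\Sigma x+b[\rho](x),\qquad b[\rho](x)=\int\theta\,Q_\theta(F^\rho_\theta(\theta\cdot x))\,\sigma(d\theta),\qquad|b[\rho]|\le R .
\]
An equation with additive nondegenerate noise, whose drift is linear plus bounded Borel, has a unique strong solution (by \cite{veretennikov} and localization). In particular \eqref{eq:particles} is well posed. By Girsanov's theorem, the law of such a solution at a positive time is equivalent to Lebesgue measure. We call a probability measure with this property \emph{regular}.

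We write $\ip\eta f=\int f\,d\eta$, $\|\eta\|_1=\sup_{|f|\le1}\ip\eta f$ and $m_p(\rho)=\int|x|^pd\rho$. Errors are tested against both bounded Borel and Lipschitz functions. For a random signed measure $\eta$ of total mass zero, set
\[
\|f\|_*=\inf\{\|f_1\|_\infty+\Lip f_2:\ f=f_1+f_2\},\qquad
[\eta]_p=\sup_{\|f\|_*\le1}\big\|\ip\eta f\big\|_{L^p}.
\]
The supremum is over deterministic $f$. If $\rho$ and $\mu$ are deterministic, then $[\rho-\mu]_p=\max\{\|\rho-\mu\|_1,W_1(\rho,\mu)\}$.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(d,\lambda,R,\nu,\sigma)$ and may change from line to line.

\section{Sensitivity of the Sliced Drift}\label{sec:sens}

Let $\alpha=(\theta,u)$ range over $\mathbb S^{d-1}\times(0,1)$, and define
\[
\Lambda(d\alpha)=\sigma(d\theta)\,dQ_\theta(u),\qquad U_\alpha(\rho)=\{x:F^\rho_\theta(\theta\cdot x)>u\}.
\]
The measure $\Lambda$ has mass at most $2R$, and $U_\alpha(\rho)$ is a half-space with inner normal $\theta$. For regular $\rho$ it equals $\{\theta\cdot x>q_\alpha(\rho)\}$, where $q_\alpha(\rho)$ is the unique $u$-quantile of $\rho^\theta$. Since $Q_\theta(w)=Q_\theta(0)+\int\one_{w>u}\,dQ_\theta(u)$, we have
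\begin{equation}\label{eq:layer}
b[\rho]=\int\theta\,Q_\theta(0)\,\sigma(d\theta)+\int\theta\,\one_{U_\alpha(\rho)}\,\Lambda(d\alpha).
\end{equation}
To allow for an estimated target, let $\hat\nu$ be any probability measure on the same ball as $\nu$. Define $\hat b$ like $b$, with $\hat\nu$ in place of $\nu$.

\begin{proposition}\label{prop:sens}
Let $\mu$ be regular.
\begin{itemize}
\item[(a)] Let $\rho$ be the empirical measure of $N$ points whose projections are distinct for $\sigma$-almost every $\theta$. Then
\[
\int\big|\hat b[\rho]-b[\mu]\big|\,d\rho\le\int\big|(\rho-\mu)(U_\alpha(\mu))\big|\,\Lambda(d\alpha)+SW_1(\hat\nu,\nu)+\frac{6R}N .
\]
\item[(b)] Let $\rho$ be regular. Let $\kappa_\alpha$ be $\rho$ conditioned on the slab $U_\alpha(\rho)\triangle U_\alpha(\mu)$, or any probability measure if this slab is empty. For a bounded vector field $g$, set
\[
B_{\mu,\rho}\,g=b[\mu]\cdot g-\int\one_{U_\alpha(\mu)}\ip{\kappa_\alpha}{\theta\cdot g}\,\Lambda(d\alpha).
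\]
Then $\|B_{\mu,\rho}g\|_\infty\le3R\|g\|_\infty$, and
\[
\ip\rho{b[\rho]\cdot g}-\ip\mu{b[\mu]\cdot g}=\ip{\rho-\mu}{B_{\mu,\rho}\,g}.
\]
\end{itemize}
\end{proposition}

Part (b) bounds the change of the flux by $3R\|\rho-\mu\|_1$, and is a continuum form of the estimate of \cite{rll}. A bound in total variation cannot compare $\mu^N_t$ with $\mu_t$, because these measures are mutually singular. Part (a) can, since it only evaluates $\rho-\mu$ on sets that do not depend on $\rho$.

\section{A Uniform-in-Time Mean-Field Limit}\label{sec:main}

We begin with bounded time intervals. Set $L=60R^2/\lambda$.

\begin{theorem}\label{thm:finite}
For every initial law $\mu_0$, equation \eqref{eq:mv} has a unique strong solution. Writing $\mu_t=S_t\mu_0$, we have
\begin{equation}\label{eq:tv}
\|S_t\rho-S_t\mu\|_1\le2e^{Lt}\|\rho-\mu\|_1
\end{equation}
for all probability measures $\rho,\mu$. For every Borel function $f$ with $|f|\le1$, the system \eqref{eq:particles} satisfies
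\[
\big\|\ip{\mu^N_t-\mu_t}f\big\|_{L^2}\le\frac{8e^{Lt}}{\sqrt N}.
\]
\end{theorem}

The next result removes the exponential growth. We state it for a random initial condition, since it will be applied to empirical measures.

\begin{theorem}\label{thm:stab}
The functional $\cF$ has a unique minimizer $\pi$ among laws with finite second moment, and $S_t\pi=\pi$. There are constants $C,c,\ell>0$ with the following property. Let $\mu$ be a deterministic and $\rho$ a random probability measure, both with finite first moment. Let $A$ be an event, and let $p,q\in[2,\infty]$ satisfy $1/p+1/q=1/2$. Then, for all $t\ge0$,
\[
\big[\one_A(S_t\rho-S_t\mu)\big]_2\le Ce^{-ct}\,\big\|\one_A(1+m_1(\mu)+m_1(\rho))^\ell\big\|_{L^q}\,[\rho-\mu]_p .
\]
In particular, $S_t\mu\to\pi$ exponentially fast in total variation and in $W_1$.
\end{theorem}

We can now state our main result.

\begin{theorem}\label{thm:main}
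Assume $m_2(\mu_0)<\infty$. There is a constant $C$, depending only on $(d,\lambda,R,\nu,\sigma)$ and $m_2(\mu_0)$, such that the system \eqref{eq:particles} satisfies the following for all $N\ge1$ and $t\ge0$.
\begin{itemize}
\item[(a)] $[\mu^N_t-\mu_t]_2\le C/\sqrt N$. Conversely, $[\mu^N_t-\mu_t]_2\ge1/\sqrt N$ if $t>0$.
\item[(b)] For every unit vector $\theta$, $\ \E\int_\R\big(F_\theta^{\mu^N_t}(y)-F_\theta^{\mu_t}(y)\big)^2dy\le C/N$.
\item[(c)] For $k\le N$, $\ \big\|\operatorname{Law}(X^1_t,\dots,X^k_t)-\mu_t^{\otimes k}\big\|_1\le Ck/\sqrt N$.
\end{itemize}
\end{theorem}

\begin{remark}[\textbf{About the metric}]
The conjecture in \cite{liutkus} does not name a metric. For $d\ge3$ it cannot hold in $W_1$ or $W_2$, since $N$ atoms cannot approximate a density faster than $N^{-1/d}$. Part (a) says that, on each bounded or Lipschitz observable, the particles attain the same rate as independent samples from $\mu_t$. Averaging (b) over the sphere gives the rate $N^{-1/2}$ in the energy metric.
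\end{remark}

\begin{remark}[\textbf{About the assumptions}]
The target is also compactly supported in \cite{liutkus}. We do not need it to have a density, and we do not need one for $\mu_0$. The measure $\sigma$ may be uniform or finitely supported.
\end{remark}

\section{Guarantees for the Generative Algorithm}\label{sec:algo}

Fix a step $h\in[0,1]$. Set $\us=h\lfloor s/h\rfloor$ if $h>0$, and $\us=s$ if $h=0$. Consider
\begin{equation}\label{eq:euler}
dX^i_s=\big(-\Sigma X^i_\us+\hat b[\mu^N_\us](X^i_\us)\big)ds+\sqrt{2\lambda}\,dW^i_s,
\end{equation}
with the same initial positions as before. For $h=0$ and $\hat\nu=\nu$ this is \eqref{eq:particles}. For $h>0$ it interpolates the Euler scheme of \cite[Section 3.3]{liutkus}, run with exact empirical distribution functions. That scheme draws its directions once. Our results apply conditionally on them, with $\sigma$ their empirical measure, provided that they span $\R^d$.

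\begin{theorem}\label{thm:algo}
Assume $m_2(\mu_0)<\infty$. With $C$ as in Theorem \ref{thm:main}, the system \eqref{eq:euler} satisfies
\[
\sup_{t\ge0}\,[\mu^N_t-\mu_t]_2\le C\varepsilon,\qquad\varepsilon=\frac1{\sqrt N}+\sqrt h\log\frac eh+SW_1(\hat\nu,\nu),
\]
where the middle term is zero if $h=0$. In particular, $C$ does not depend on $N$, $h$ or $\hat\nu$.
\end{theorem}

\begin{corollary}\label{cor:algo}
Let $h>0$, and let $\hat\nu$ be the empirical measure of $n$ independent samples from $\nu$, independent of the initial positions and the noise. After $K$ iterations,
\[
[\mu^N_{Kh}-\pi]_2\le C\Big(e^{-cKh}+\frac1{\sqrt N}+\sqrt h\log\frac eh+\frac1{\sqrt n}\Big).
\]
\end{corollary}

\section{Conclusion}

The cancellation that makes sliced Wasserstein gradients cheap to privatize also controls the particle approximation of their flow. It yields the conjectured rate for all times and all compactly supported targets.

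Some limitations remain. The time-uniform constants are not explicit and may depend badly on $d$ and $\lambda$. The proofs need $\lambda>0$. We do not claim optimality for the dependence on $h$, nor for Theorem \ref{thm:main}(c), where smooth models suggest the rate $k/N$. Finally, we do not compare the flows associated with different measures $\sigma$.

\appendix

\section{Counterexample to the continuity of the drift}\label{app:counter}

Let $\sigma$ be uniform and $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$. Take $\mu=\mathcal N(0,I)$ and $\rho=\mathcal N(\delta e_1,I)$. For $x\ne0$,
\[
b[\mu](x)=\int\theta\,|\theta_1|\operatorname{sign}(\theta\cdot x)\,\sigma(d\theta).
\]
Thus $b[\mu](se_1)=\operatorname{sign}(s)e_1/d$, and $b[\mu]$ is discontinuous at $0$. Moreover $b[\rho]=b[\mu](\cdot-\delta e_1)$. Both fields are continuous at $\delta e_1/2$, where they differ by $2/d$. Hence $\|b[\rho]-b[\mu]\|_{L^\infty}\ge2/d$ for every $\delta>0$, while $\|\rho-\mu\|_1$ and $W_2(\rho,\mu)$ are $O(\delta)$.

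\section{Linear tools}\label{app:linear}

\subsection{The Ornstein--Uhlenbeck semigroup}

Let $Z$ be a standard Gaussian vector and $\Gamma_\tau=\lambda\Sigma^{-1}(I-e^{-2\tau\Sigma})$. The semigroup with generator $\lambda\Delta-\Sigma x\cdot\nabla$ satisfies
\begin{equation}\label{eq:ou}
P_\tau f(x)=\E f(e^{-\tau\Sigma}x+\Gamma_\tau^{1/2}Z),\qquad
\nabla P_\tau f(x)=e^{-\tau\Sigma}\Gamma_\tau^{-1/2}\,\E\big[Zf(e^{-\tau\Sigma}x+\Gamma_\tau^{1/2}Z)\big].
\end{equation}
Since $e^y-1\ge y$, the matrix $e^{-\tau\Sigma}\Gamma_\tau^{-1/2}$ has norm at most $a(\tau):=(2\lambda\tau)^{-1/2}$. Therefore
\[
\|\nabla P_\tau f\|_\infty\le a(\tau)\|f\|_\infty,\qquad\Lip P_\tau f\le\Lip f .
\]
Similarly, $\|\nabla^jP_\tau f\|_\infty\le C\tau^{-j/2}\|f\|_\infty$ for $j\le3$, and $\|\nabla^2P_\tau f\|_\infty\le C\tau^{-1/2}\Lip f$. By interpolation, the $\frac12$-H\"older seminorm of $\nabla P_\tau f$ is at most $C\tau^{-3/4}\|f\|_\infty$ and at most $C\tau^{-1/4}\Lip f$.

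Our choice of $L$ gives $3R\int_0^\infty a(\tau)e^{-L\tau}d\tau\le\frac12$. Consequently, for a bounded function $D\ge0$ on $[0,T]$,
\begin{equation}\label{eq:gronwall}
D(t)\le A(t)+3R\int_0^ta(t-s)\sup_{r\le s}D(r)\,ds\ \ \forall t
\quad\Longrightarrow\quad\sup_te^{-Lt}D(t)\le2\sup_te^{-Lt}A(t).
\end{equation}

Let $dX_s=(-\Sigma X_s+\beta_s)ds+\sqrt{2\lambda}\,dW_s$, with $\beta$ progressive and pathwise locally bounded. Fix $t$ and a function $f$ that is bounded continuous or Lipschitz, and put $g_s=\nabla P_{t-s}f$. It\^o's formula for $P_{t-s}f(X_s)$ gives
\begin{equation}\label{eq:ito}
f(X_t)=P_tf(X_0)+\int_0^t\beta_s\cdot g_s(X_s)\,ds+M_t,\qquad M_r=\sqrt{2\lambda}\int_0^rg_s(X_s)\cdot dW_s .
\end{equation}
If $|f|\le1$, the same formula at intermediate times shows that
\begin{equation}\label{eq:mart}
\sup_{r\le t}|M_r|\le2+\int_0^ta(t-s)|\beta_s|\,ds .
\end{equation}
If $\beta_s=b_s(X_s)$ with $b$ bounded, the laws $\rho_s$ of $X_s$ therefore satisfy
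\begin{equation}\label{eq:mild}
\ip{\rho_t}f=\ip{\rho_0}{P_tf}+\int_0^t\ip{\rho_s}{b_s\cdot\nabla P_{t-s}f}\,ds .
\end{equation}
This extends to bounded Borel $f$ by a monotone class argument.

\subsection{Backward equations}

We use measurable families of operators of the form
\[
B_rg=b_r\cdot g-\int\one_{U_{r,\alpha}}\ip{\kappa_{r,\alpha}}{\theta\cdot g}\,\Lambda(d\alpha),
\]
where $|b_r|\le R$, the $U_{r,\alpha}$ are Borel sets and the $\kappa_{r,\alpha}$ are probability measures. Thus $\|B_rg\|_\infty\le3R\|g\|_\infty$. For $\|f\|_*<\infty$, define $\cE_{s,t}f$ by
\begin{equation}\label{eq:backward}
\cE_{s,t}f=P_{t-s}f+\int_s^tP_{r-s}B_r\nabla\cE_{r,t}f\,dr .
\end{equation}
Iteration solves this equation by a series whose $n$-th term is
\[
\int_{s<r_1<\dots<r_n<t}P_{r_1-s}B_{r_1}\nabla P_{r_2-r_1}\cdots B_{r_n}\nabla P_{t-r_n}f\ dr_1\cdots dr_n .
\]
The series and its gradient converge, because the $n$-fold convolution of $\tau^{-1/2}$ is $C^n\tau^{n/2-1}/\Gamma(n/2)$. The same estimate gives uniqueness, and hence $\cE_{s,t}=\cE_{s,r}\cE_{r,t}$. Write $\|\cdot\|_{C^{1/2}}$ for the supremum norm plus the H\"older seminorm. For $0<t-s\le T$, the function $\cE_{s,t}f$ is $C^1$, and the bounds on $P_\tau$ give
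\begin{equation}\label{eq:local}
\begin{gathered}
\Lip\cE_{s,t}f\le C_T(t-s)^{-1/2}\|f\|_*,\qquad\Lip\cE_{s,t}f\le C_T\Lip f,\\
\|\nabla\cE_{s,t}f\|_{C^{1/2}}\le C_T(t-s)^{-1/4}\Lip f .
\end{gathered}
\end{equation}
When $B_rg=b_r\cdot g$, we write $\cT_{s,t}$ in place of $\cE_{s,t}$. Iterating \eqref{eq:mild} shows that $\cT_{s,t}$ is the transition operator of the diffusion with drift $-\Sigma x+b_r$. In the general case, regrouping the series gives the variation of constants formula
\begin{equation}\label{eq:voc}
\cE_{s,t}f=\cT_{s,t}f-\int_s^t\!\!\int\cT_{s,r}\one_{U_{r,\alpha}}\,\ip{\kappa_{r,\alpha}}{\theta\cdot\nabla\cE_{r,t}f}\,\Lambda(d\alpha)\,dr .
\end{equation}
Set $K_c(\tau)=(1+\tau^{-1/2})e^{-c\tau}$, which is integrable on $(0,\infty)$.

\begin{lemma}\label{lem:reflection}
Uniformly over Borel fields $|b_r|\le R$ and over $s<t$,
\[
\Lip\cT_{s,t}f\le Ce^{-c(t-s)}\Lip f,\qquad\Lip\cT_{s,t}f\le CK_c(t-s)\|f\|_*,\qquad\|\cT_{s,t}f\|_*\le Ce^{-c(t-s)}\|f\|_* .
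\]
\end{lemma}

\begin{proof}
We use reflection coupling as in \cite{eberle}. Suppose first that $b$ is Lipschitz in space. Until the two coupled solutions meet, their distance $y$ satisfies $dy\le(2R-\gamma y)dt+\sqrt{8\lambda}\,dw$ for a real Brownian motion $w$. Set
\[
A=R/\lambda,\qquad\delta=Ae^{-4RA/\gamma},\qquad\psi(y)=1-e^{-Ay}+\delta y .
\]
Treating the cases $y\le4R/\gamma$ and $y>4R/\gamma$ separately, we get
\[
4\lambda\psi''+(2R-\gamma y)\psi'\le-2RAe^{-Ay}+\delta(2R-\gamma y)\le-\delta\gamma y/2 .
\]
Since $\delta y\le\psi(y)\le(A+\delta)y$, the first bound follows. For Borel $b$, mollify in space. The Girsanov densities converge in $L^2$, so the functions $\cT_{s,t}f$ converge pointwise and the bound persists.

The second bound follows from the first and from \eqref{eq:local} on $[\max(s,t-1),t]$. For $t-s\ge1$ it implies the third. For $t-s\le1$, the third follows from the first and $\|\cT_{s,t}f\|_\infty\le\|f\|_\infty$.
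\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:sens}}

The half-spaces $U_\alpha(\rho)$ and $U_\alpha(\mu)$ are nested, so $\one_{U_\alpha(\rho)}-\one_{U_\alpha(\mu)}$ has constant sign. Also, $\mu(U_\alpha(\mu))=1-u$.

(a) For $\Lambda$-almost every $\alpha$ we have $\rho(U_\alpha(\rho))=1-\lfloor Nu\rfloor/N$. Hence
\[
\int\big|\one_{U_\alpha(\rho)}-\one_{U_\alpha(\mu)}\big|\,d\rho=\big|\rho(U_\alpha(\rho))-\rho(U_\alpha(\mu))\big|\le\big|(\rho-\mu)(U_\alpha(\mu))\big|+\frac1N .
\]
By \eqref{eq:layer}, integrating against $\Lambda$ bounds $\int|b[\rho]-b[\mu]|d\rho$, with a remainder of at most $2R/N$. Next, $Q_\theta$ and the quantile function $\hat Q_\theta$ of $\hat\nu^\theta$ each have variation at most $2R$. Comparing a Riemann sum with its integral gives
\[
\int|\hat b[\rho]-b[\rho]|\,d\rho\le\int\frac1N\sum_{j=1}^N\big|(\hat Q_\theta-Q_\theta)(j/N)\big|\,\sigma(d\theta)\le SW_1(\hat\nu,\nu)+\frac{4R}N .
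\]

(b) Now $\rho(U_\alpha(\rho))=1-u=\mu(U_\alpha(\mu))$. The sign property gives the identity of measures
\[
\big(\one_{U_\alpha(\rho)}-\one_{U_\alpha(\mu)}\big)\rho=-(\rho-\mu)(U_\alpha(\mu))\,\kappa_\alpha .
\]
Test it against $\theta\cdot g$, integrate against $\Lambda$, and add $\ip{\rho-\mu}{b[\mu]\cdot g}$. The norm bound holds because $|b[\mu]|\le R$ and $\Lambda$ has mass at most $2R$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

\emph{Existence.} Fix $T$. Let $Y$ be the Ornstein--Uhlenbeck process on $[0,T]$ with initial law $\mu_0$, on its canonical space, and let $W$ be its driving Brownian motion. Consider
\[
\mathcal K=\big\{D\in L^2:\ D>0,\ \E D=1,\ \E D^2\le e^{R^2T/(2\lambda)},\ \E D^{-1}\le e^{R^2T/(2\lambda)}\big\}.
\]
This set is convex, bounded and, by Fatou's lemma, closed. It is therefore compact and metrizable in the weak topology. For $D\in\mathcal K$, let $\mu^D_t$ be the law of $Y_t$ under the density $D$. It is regular for $t>0$. Let $\Phi(D)$ be the stochastic exponential at time $T$ of $(2\lambda)^{-1/2}\int b[\mu^D_t](Y_t)\cdot dW_t$. The bound $|b|\le R$ gives $\Phi(D)\in\mathcal K$.

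If $D_n\to D$ weakly, then $\mu_t^{D_n}\to\mu^D_t$ setwise, so all the quantiles converge for $t>0$. By \eqref{eq:layer} and dominated convergence, $\E\int_0^T|b[\mu_t^{D_n}]-b[\mu^D_t]|^2(Y_t)\,dt\to0$. Hence $\Phi(D_n)\to\Phi(D)$ in probability, and so weakly in $L^2$. The Schauder--Tychonoff theorem gives a fixed point. By Girsanov's theorem it defines a weak solution of \eqref{eq:mv} on $[0,T]$.

\emph{Uniqueness.} Let $\rho_t$ and $\mu_t$ be the laws of two solutions. By \eqref{eq:mild} and Proposition \ref{prop:sens}(b),
\begin{equation}\label{eq:diff}
\ip{\rho_t-\mu_t}f=\ip{\rho_0-\mu_0}{P_tf}+\int_0^t\ip{\rho_s-\mu_s}{B_{\mu_s,\rho_s}\nabla P_{t-s}f}\,ds .
\end{equation}
Taking the supremum over $|f|\le1$ and applying \eqref{eq:gronwall} gives \eqref{eq:tv}. The initial law thus determines the marginals. Once they are fixed, \eqref{eq:mv} is an ordinary stochastic differential equation with a unique strong solution. Uniqueness also gives $S_{t+s}=S_tS_s$.

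\emph{Particles.} Let $\eta_t=\mu^N_t-\mu_t$ and $D(t)=\sup_{|f|\le1}\|\ip{\eta_t}f\|_{L^2}$. By approximation in $L^2(\E\mu^N_t+\mu_t)$, the supremum may be restricted to continuous $f$. Averaging \eqref{eq:ito} over the particles and subtracting \eqref{eq:mild} gives
\[
\ip{\eta_t}f=\ip{\eta_0}{P_tf}+\frac1N\sum_iM^i_t+\int_0^t\Big(\ip{\eta_s}{b[\mu_s]\cdot g_s}+\ip{\mu^N_s}{(b[\mu^N_s]-b[\mu_s])\cdot g_s}\Big)ds .
\]
The first term has $L^2$ norm at most $N^{-1/2}$. The martingales $M^i$ are orthogonal, and \eqref{eq:mart} bounds them by $2+R\sqrt{2t/\lambda}$. For $s>0$ the particles have a joint density, so Proposition \ref{prop:sens}(a) applies almost surely. Since $g_s$ and $U_\alpha(\mu_s)$ are deterministic, Minkowski's inequality bounds the $L^2$ norm of the integrand by $a(t-s)(3RD(s)+6R/N)$. Therefore
\[
D(t)\le\frac{3+7R\sqrt{2t/\lambda}}{\sqrt N}+3R\int_0^ta(t-s)D(s)\,ds .
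\]
As $(3+7\sqrt{2y})e^{-60y}\le4$ for $y\ge0$, the claim follows from \eqref{eq:gronwall}. \qed

\subsection{Proof of Theorem \ref{thm:stab}}

We use three lemmas. The first shows that every solution enters any given neighborhood of $\pi$ and stays there. The second shows that the linearization at $\pi$ is contractive. The third shows that the coefficients of $B_{\mu,\rho}$ converge to those of the linearization, in a weak sense that suffices after smoothing.

\begin{lemma}\label{lem:entrance}
The minimizer $\pi$ exists, is unique, and satisfies $S_t\pi=\pi$. Its density is proportional to $e^{-V/\lambda}$, where $V$ is locally Lipschitz and $\nabla V=\Sigma x-b[\pi]$ almost everywhere. For each $\delta>0$ there is $T_\delta$ such that, for every $\mu$ with finite first moment,
\[
\|S_t\mu-\pi\|_1\le\delta\qquad\text{whenever }t\ge T_\delta+\gamma^{-1}\log(1+m_1(\mu)).
\]
\end{lemma}

\begin{proof}
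\emph{Step 1: the equilibrium.} For regular $\mu$, set
\[
V[\mu](x)=\tfrac12x\cdot\Sigma x-\int\!\!\int_0^{\theta\cdot x}Q_\theta(F^\mu_\theta(y))\,dy\,\sigma(d\theta),\qquad G[\mu]\propto e^{-V[\mu]/\lambda}.
\]
Then $\nabla V[\mu]=-v[\mu]$ almost everywhere. Let $\mathcal G$ be the set of probability densities of the form $\exp((\varphi(x)-\frac12x\cdot\Sigma x)/\lambda)$ with $\Lip\varphi\le R$. It is convex, and it is compact in $L^1$ by the Arzel\`a--Ascoli theorem. The map $G:\mathcal G\to\mathcal G$ is continuous, again by convergence of quantiles. Schauder's theorem gives $\pi=G[\pi]$. This measure is invariant for the drift $-\nabla V[\pi]$, so $S_t\pi=\pi$. We set $V=V[\pi]$.

The function $V[\mu]$ is an average of one-dimensional Kantorovich potentials. For laws with finite second moment, duality therefore gives
\[
\tfrac12SW_2^2(\rho,\nu)-\tfrac12SW_2^2(\mu,\nu)\ge\ip{\rho-\mu}{V[\mu]} .
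\]
Let $H$ denote relative entropy. If $\cF(\mu)<\infty$, the last inequality reads $\cF(\rho)-\cF(\mu)\ge\lambda H(\rho|G[\mu])-\lambda H(\mu|G[\mu])$. Taking first $\mu=\pi$ and then $\rho=\pi$ gives the entropy sandwich of \cite{nws,chizat}:
\begin{equation}\label{eq:sandwich}
\lambda H(\rho|\pi)\le\cF(\rho)-\cF(\pi),\qquad\cF(\mu)-\cF(\pi)\le\lambda H(\mu|G[\mu]).
\end{equation}
In particular, $\pi$ is the unique minimizer.

\emph{Step 2: initial laws with $m_2(\mu)\le m$.} Write $\mu_t=S_t\mu$. The second moments of $\mu_t$ are bounded in terms of $m$. Let $\mu P_1$ be the law at time $1$ of the Ornstein--Uhlenbeck process started from $\mu$. Its density is bounded by $C$, and $H(\mu_1|\mu P_1)\le R^2/(4\lambda)$ by Girsanov's theorem. Hence $\cF(\mu_1)\le C_m$.

Consider a solution of a Fokker--Planck equation with finite initial entropy, bounded second moments and drift in $L^2(\mu_t\,dt)$. Its Fisher information is integrable on bounded time intervals \cite[Theorem 7.4.1]{bkrs}. Thus, for $t\ge1$, the curve $\mu_t$ solves the continuity equation with the velocity
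\[
w_t=-\lambda\nabla\log(\mu_t/G[\mu_t]),
\]
which is in $L^2(\mu_t\,dt)$ on bounded intervals. Each projection $\mu^\theta_t$ solves the continuity equation whose velocity is the conditional mean of $\theta\cdot w_t$ given $\theta\cdot x$. We apply the chain rule for $W_2^2$ \cite[Theorem 8.4.7]{ags} to the projections, and the chain rule for the entropy \cite[Section 10.1.2 and Theorem 10.4.6]{ags} to $\mu_t$. They show that $\cF(\mu_t)$ is locally absolutely continuous, with
\[
\frac d{dt}\cF(\mu_t)=\int(\nabla V[\mu_t]+\lambda\nabla\log\mu_t)\cdot w_t\,d\mu_t=-\int|w_t|^2d\mu_t .
\]
The elements of $\mathcal G$ are log-Lipschitz perturbations of a fixed Gaussian. They satisfy a logarithmic Sobolev inequality with a constant depending only on $(\gamma,\lambda,R)$ \cite{as,bp}. Hence $\int|w_t|^2d\mu_t\ge cH(\mu_t|G[\mu_t])$. By \eqref{eq:sandwich}, Gr\"onwall's lemma and Pinsker's inequality, $\|\mu_t-\pi\|_1\le C_me^{-ct}$.

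\emph{Step 3: general initial laws.} Write $X_t=e^{-t\Sigma}X_0+Y_t$, where $\E|Y_t|^2\le C$. Let $\tilde\mu$ be the law of $Y_t+e^{-t\Sigma}X_0\one_{|X_0|\le e^{\gamma t}}$. Then $m_2(\tilde\mu)\le C$, and $\|S_t\mu-\tilde\mu\|_1\le2m_1(\mu)e^{-\gamma t}$ by Markov's inequality. Step 2 and \eqref{eq:tv} give
\[
\|S_{t+T}\mu-\pi\|_1\le Ce^{-cT}+4e^{LT}m_1(\mu)e^{-\gamma t}.
\]
Choose $T$ so that the first term is at most $\delta/2$. The second is then at most $\delta/2$ for all $t\ge C_\delta+\gamma^{-1}\log(1+m_1(\mu))$.
\end{proof}

The density of $\pi$ is positive, continuous and dominated by a Gaussian function. Let $p_\alpha>0$ be the density of $\pi^\theta$ at $q_\alpha(\pi)$, and let $\kappa^\pi_\alpha$ be the conditional law of $\pi$ on the hyperplane $\partial U_\alpha(\pi)$. By a slab of width $w$ we mean a set $\{y<\theta\cdot x\le y+w\}$ with $|\theta|=1$. If $A_n$ are slabs with normal $\theta$ and widths $w_n>0$, whose endpoints tend to $q_\alpha(\pi)$, then dominated convergence gives
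\begin{equation}\label{eq:trace}
w_n^{-1}\one_{A_n}\pi\longrightarrow p_\alpha\kappa^\pi_\alpha\qquad\text{against bounded continuous functions.}
\end{equation}
From now on we choose $\kappa_\alpha=\kappa_\alpha^\pi$ in Proposition \ref{prop:sens}(b) when the slab is empty. Let $\cE^\pi_t$ be the semigroup defined by \eqref{eq:backward} with $B_r=B_{\pi,\pi}$.

\begin{lemma}\label{lem:linear}
There is $T_0>0$ such that $\Lip\cE^\pi_{T_0}f\le\frac14\Lip f$ for every Lipschitz function $f$.
\end{lemma}

\begin{proof}
Let $\Lip f\le1$, and set
\[
f_t=\cE^\pi_tf,\qquad\omega(t)=\Lip f_t,\qquad z_t(\alpha)=\ip{\kappa^\pi_\alpha}{\theta\cdot\nabla f_t},\qquad\xi_t=-\int\one_{U_\alpha(\pi)}z_t(\alpha)\,\Lambda(d\alpha).
\]
By \eqref{eq:local}, $\omega(t)$ and $\|\xi_t\|_\infty$ are locally bounded.

\emph{Step 1: an energy identity.} Let $\mathcal L$ be the nonpositive self-adjoint operator on $L^2(\pi)$ associated with the form $\lambda\int|\nabla f|^2d\pi$. Equation \eqref{eq:backward} implies $\partial_tf_t=\lambda\Delta f_t-\nabla V\cdot\nabla f_t+\xi_t$ in the sense of distributions. Testing against $\psi\pi$ with $\psi\in C_c^\infty$ shows that $f_t$ is the variational solution of
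\[
\partial_tf_t=\mathcal Lf_t+\xi_t .
\]
The initial value lies in the form domain, and $\xi\in L^2(0,T;L^2(\pi))$ for each $T$. By maximal regularity in Hilbert space \cite[Theorem 3.6]{brezis}, $\mathcal Lf$ and $\partial_tf$ lie in the same space, and the energy is absolutely continuous with
\[
\frac\lambda2\frac d{dt}\int|\nabla f_t|^2d\pi=-\int(\mathcal Lf_t)^2d\pi-\int\xi_t\,\mathcal Lf_t\,d\pi .
\]
Test $\mathcal Lf_t$ against $\min\{1,(\theta\cdot x-q_\alpha(\pi))_+/w\}$ and let $w\to0$. Since $\nabla f_t$ is bounded and continuous, \eqref{eq:trace} gives $\int_{U_\alpha(\pi)}\mathcal Lf_t\,d\pi=-\lambda p_\alpha z_t(\alpha)$. Hence
\[
\int\xi_t\,\mathcal Lf_t\,d\pi=\lambda\zeta(t)^2,\qquad\text{where }\zeta(t)=\Big(\int p_\alpha z_t(\alpha)^2\Lambda(d\alpha)\Big)^{1/2}.
\]
The interaction thus dissipates energy, and $\int_0^\infty\zeta^2\,dt\le\frac12$.

\emph{Step 2: from energy to Lipschitz norm.} For $\delta>0$, split the integral defining $\xi_t$ according to whether $p_\alpha\ge\delta$. The Cauchy--Schwarz inequality gives
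\[
\|\xi_t\|_\infty\le(2R/\delta)^{1/2}\zeta(t)+\Lambda(\{p_\alpha<\delta\})\,\omega(t).
\]
By \eqref{eq:voc} and Lemma \ref{lem:reflection},
\[
\omega(t)\le Ce^{-ct}+C\int_0^tK_c(t-s)\|\xi_s\|_\infty\,ds .
\]
Since $\Lambda$ is finite and $p_\alpha>0$, we can fix $\delta$ with $C\|K_c\|_{L^1}\Lambda(\{p_\alpha<\delta\})\le\frac12$. Young's convolution inequality then gives $\|\omega\|_{L^2(0,T)}\le C+\frac12\|\omega\|_{L^2(0,T)}$ for every $T$. So $\int_0^\infty\omega^2\,dt\le C$.

We finish with Datko's argument \cite{datko}. By \eqref{eq:local}, $\omega(t)\le C\omega(s)$ for $0\le t-s\le1$, and therefore $\sup_t\omega(t)\le C$. This holds for every $f$ with $\Lip f\le1$, so the semigroup is uniformly bounded for the Lipschitz seminorm. It follows that $\omega(t)\le C\omega(s)$ for all $s\le t$. Hence $t\,\omega(t)^2\le C\int_0^t\omega^2\le C$, and any large enough $T_0$ works.
\end{proof}

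For regular $\mu,\rho$, with $\kappa_\alpha$ as in Proposition \ref{prop:sens}(b), define
\[
\Theta(\mu,\rho)=\int\Big(\min\{1,|q_\alpha(\mu)-q_\alpha(\pi)|\}^{1/2}+\sup_{\|\psi\|_{C^{1/2}}\le1}\ip{\kappa_\alpha-\kappa^\pi_\alpha}\psi\Big)\Lambda(d\alpha).
\]
The supremum is at most $2$, and it tends to zero if $\kappa_\alpha\to\kappa_\alpha^\pi$ weakly.

\begin{lemma}\label{lem:theta}
\begin{itemize}
\item[(a)] For regular $\mu,\rho$ and $0<\tau\le T_0$,
\[
\|\nabla P_\tau(B_{\mu,\rho}-B_{\pi,\pi})g\|_\infty\le C\tau^{-3/4}\,\Theta(\mu,\rho)\,\|g\|_{C^{1/2}}.
\]
\item[(b)] $\Theta(S_1\mu,S_1\rho)\to0$ as $\|\mu-\pi\|_1+\|\rho-\pi\|_1\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be a slab of width $w$ and let $|\psi|\le\one_A$. For $\tau\le\max(1,T_0)$ we have $\Gamma_\tau\ge c\tau I$. Using \eqref{eq:ou} and $P_\tau=P_{\tau/2}P_{\tau/2}$, we get
\begin{equation}\label{eq:slab}
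\|P_\tau\psi\|_\infty\le Cw\tau^{-1/2},\qquad\|\nabla P_\tau\psi\|_\infty\le C\min\{\tau^{-1/2},w\tau^{-1}\}\le C\tau^{-3/4}\min\{1,w\}^{1/2}.
\end{equation}

(a) By \eqref{eq:layer}, $(B_{\mu,\rho}-B_{\pi,\pi})g$ equals
\[
\int\big(\one_{U_\alpha(\mu)}-\one_{U_\alpha(\pi)}\big)\big(\theta\cdot g-\ip{\kappa_\alpha}{\theta\cdot g}\big)\Lambda(d\alpha)-\int\one_{U_\alpha(\pi)}\ip{\kappa_\alpha-\kappa_\alpha^\pi}{\theta\cdot g}\,\Lambda(d\alpha).
\]
Apply \eqref{eq:slab} to the first integrand. The second integral is bounded in supremum norm by $\Theta(\mu,\rho)\|g\|_{C^{1/2}}$, and $a(\tau)\le C\tau^{-3/4}$.

(b) We first prove that, for every law $\rho$ and every slab $A$ of width $w$,
\begin{equation}\label{eq:slabdiff}
|S_1\rho-\pi|(A)\le Cw\,\|\rho-\pi\|_1^{1/2}.
\end{equation}
Let $n(t)\le1$ be the supremum of the masses that $S_t\rho$ gives to slabs of width $w$, in all directions. For $\tau\le1$ and fixed $Z$, the preimage of $A$ under $x\mapsto e^{-\tau\Sigma}x+\Gamma_\tau^{1/2}Z$ is a slab of width at most $3w$. By \eqref{eq:ou} and Fubini's theorem,
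\begin{equation}\label{eq:slabint}
\ip{S_s\rho}{|\nabla P_\tau\psi|}\le C\tau^{-1/2}n(s).
\end{equation}
Thus \eqref{eq:mild} gives $n(t)\le Cwt^{-1/2}+C\int_0^t(t-s)^{-1/2}n(s)ds$ on $(0,1]$. Iterating this inequality yields $n(t)\le Cwt^{-1/2}$. The same bound holds with $\pi$ in place of $\rho$.

Put $\delta=\|\rho-\pi\|_1\in(0,2]$, and subtract the identities \eqref{eq:mild} for $S_t\rho$ and for $\pi$, with $t=1$ and $f=\psi$. Write $\tau=1-s$. For $\tau\ge\delta/4$, use Proposition \ref{prop:sens}(b), \eqref{eq:tv} and \eqref{eq:slab}. For $\tau<\delta/4$ we have $s\ge\frac12$, and we bound the two fluxes separately by \eqref{eq:slabint}. This gives
\[
|\ip{S_1\rho-\pi}\psi|\le Cw\Big(\delta+\delta\int_{\delta/4}^1\frac{d\tau}\tau+\int_0^{\delta/4}\frac{d\tau}{\sqrt\tau}\Big)\le Cw\sqrt\delta,
\]
which proves \eqref{eq:slabdiff}.

Now let $\mu_n,\rho_n\to\pi$ in total variation, and fix $\alpha$. By \eqref{eq:tv}, both $q_\alpha(S_1\mu_n)$ and $q_\alpha(S_1\rho_n)$ tend to $q_\alpha(\pi)$. Let $A_n$ be the slab between them, of width $w_n$. If $w_n=0$, then $\kappa_\alpha=\kappa^\pi_\alpha$ by convention. Along the other indices, \eqref{eq:slabdiff} and \eqref{eq:trace} give $w_n^{-1}\one_{A_n}S_1\rho_n\to p_\alpha\kappa_\alpha^\pi$. Since $p_\alpha>0$, normalizing shows that $\kappa_\alpha\to\kappa^\pi_\alpha$ weakly. Dominated convergence in $\alpha$ completes the proof.
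\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The claims about $\pi$ are in Lemma \ref{lem:entrance}. Fix $\mu$ and a realization of $\rho$. Write $\mu_r=S_r\mu$, $\rho_r=S_r\rho$ and $m=1+m_1(\mu)+m_1(\rho)$. Let $\cE$ be associated with $B_r=B_{\mu_r,\rho_r}$, and $\cT$ with $b_r=b[\mu_r]$. Iterating \eqref{eq:diff} produces the series that defines $\cE$, so
\begin{equation}\label{eq:duality}
\ip{\rho_t-\mu_t}f=\ip{\rho-\mu}{\cE_{0,t}f}.
\end{equation}

\emph{Step 1: a pathwise bound.} Let $t=s+T_0$, $\Lip f\le1$ and $\bar\Theta=\sup_{s<r\le t}\Theta(\mu_r,\rho_r)$. For $r\in[s,t]$, put $D(r)=\Lip(\cE_{r,t}f-\cE^\pi_{t-r}f)$. Subtract the two equations \eqref{eq:backward}. Lemma \ref{lem:theta}(a) and \eqref{eq:local} give
\[
D(r)\le3R\int_r^ta(r'-r)D(r')\,dr'+C\bar\Theta\int_r^t(r'-r)^{-3/4}(t-r')^{-1/4}dr' .
\]
The last integral is a numerical constant. By \eqref{eq:gronwall} in reversed time, $D(s)\le C\bar\Theta$.

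Lemmas \ref{lem:entrance} and \ref{lem:theta}(b) provide a time $t_*=C+\gamma^{-1}\log m$ such that $C\bar\Theta\le\frac14$ whenever $s\ge t_*$. Together with Lemma \ref{lem:linear}, this shows that
\[
\Lip\cE_{s,s+T_0}f\le\tfrac12\Lip f\qquad\text{for }s\ge t_* .
\]
Before time $t_*$, \eqref{eq:local} shows that the Lipschitz seminorm grows by a factor of at most $Ce^{Ct_*}$, which is bounded by a constant times a power of $m$. Using also the first bound of \eqref{eq:local} on the last unit of time, we obtain constants $C,c,\ell$ such that
\begin{equation}\label{eq:decay}
\Lip\cE_{s,t}f\le Cm^\ell K_c(t-s)\|f\|_*\qquad\text{for all }0\le s<t .
\end{equation}

\emph{Step 2: taking expectations.} The function $\cE_{0,t}f$ depends on $\rho$, so it is not an admissible test function for $[\rho-\mu]_p$. However, in \eqref{eq:voc} only the scalar factors $\ip{\kappa_{r,\alpha}}{\theta\cdot\nabla\cE_{r,t}f}$ depend on $\rho$. For $\|f\|_*\le1$, equations \eqref{eq:duality}, \eqref{eq:voc} and \eqref{eq:decay} give
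\[
|\ip{\rho_t-\mu_t}f|\le|\ip{\rho-\mu}{\cT_{0,t}f}|+Cm^\ell\int_0^tK_c(t-r)\int\big|\ip{\rho-\mu}{\cT_{0,r}\one_{U_\alpha(\mu_r)}}\big|\,\Lambda(d\alpha)\,dr .
\]
The test functions on the right are deterministic. By Lemma \ref{lem:reflection}, their seminorms $\|\cdot\|_*$ are at most $Ce^{-ct}$ and $Ce^{-cr}$ respectively. Multiply by $\one_A$ and apply the inequalities of Minkowski and H\"older. The theorem follows, since $\int_0^tK_c(t-r)e^{-cr}dr\le Ce^{-ct/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:algo}}

Call $s$ a grid time if $s=\us$, and let $(\mathcal H_s)$ be the filtration generated by the initial positions and the Brownian motions. We have $\|I-h\Sigma\|\le1-h\gamma$ and $\|e^{-t\Sigma}\|\le e^{-\gamma t}$. For a grid time $s$ and $t\ge s$, solving the linear part of \eqref{eq:euler} therefore gives $|X^i_t|\le|X^i_s|+C+|G^i|$. Here $G^i$ is a centered Gaussian vector, independent of $\mathcal H_s$, with covariance at most $CI$. The same computation applies to \eqref{eq:mv}. Hence, for every $p\ge1$,
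\begin{equation}\label{eq:moments}
\E\big[(1+m_1(\mu^N_t))^p\,\big|\,\mathcal H_s\big]\le C_p(1+m_1(\mu^N_s))^p,\qquad m_1(S_t\rho)\le m_1(\rho)+C .
\end{equation}

\begin{lemma}\label{lem:block}
Start \eqref{eq:euler} from arbitrary deterministic points $x^1,\dots,x^N$, and let $m=1+m_1(\mu_0^N)$. Then $[\mu^N_t-S_t\mu^N_0]_4\le Cm\varepsilon$ for all $t\le2$.
\end{lemma}

\begin{proof}
Write $\rho_t=S_t\mu^N_0$ and $\eta_t=\mu^N_t-\rho_t$.

\emph{Step 1: regularity in time.} We claim that
\begin{equation}\label{eq:time}
\|\rho_s-\rho_\us\|_1\le Cm\sqrt{h/s}\qquad\text{for }0<h\le s\le2 .
\end{equation}
For $|f|\le1$ and $\tau\le2$, the bounds of Appendix \ref{app:linear} give
\[
|\partial_\tau P_\tau f(x)|\le C(1+|x|)\tau^{-1},\qquad|\partial_\tau\nabla P_\tau f(x)|\le C(1+|x|)\tau^{-3/2}.
\]
Subtract \eqref{eq:mild} at the times $s$ and $\us$, and use \eqref{eq:moments}. This yields
\[
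|\ip{\rho_s-\rho_\us}f|\le\frac{Cmh}\us+Cm\int_0^\infty\min\{\tau^{-1/2},h\tau^{-3/2}\}\,d\tau+C\sqrt h .
\]
Since $\us\ge\max(h,s/2)$, the claim follows.

\emph{Step 2: decomposition.} Let $f$ be either continuous with $|f|\le1$, or $1$-Lipschitz. Then $g_s=\nabla P_{t-s}f$ satisfies $\|g_s\|_\infty\le C(t-s)^{-1/2}$ and $\Lip g_s\le C(t-s)^{-1}$. Put
\[
\beta^i_s=\hat b[\mu^N_\us](X^i_\us),\qquad r^i_s=\Sigma(X^i_s-X^i_\us),
\]
so that the drift of $X^i$ is $-\Sigma X^i_s+\beta^i_s+r^i_s$. We have $\|X^i_s-X^i_\us\|_{L^4}\le\Delta_i:=C\sqrt h(1+|x^i|)$, and $\frac1N\sum_i\Delta_i=Cm\sqrt h$. By \eqref{eq:ito} and \eqref{eq:mild},
\[
\ip{\eta_t}f=\frac1N\sum_iM^i_t+\int_0^t\Big(\frac1N\sum_i(\beta^i_s+r^i_s)\cdot g_s(X^i_s)-\ip{\rho_s}{b[\rho_s]\cdot g_s}\Big)ds .
\]

\emph{Step 3: the martingales.} We have $\|\sup_{r\le t}|M^i_r|\|_{L^4}\le C(1+\Delta_i)$. For bounded $f$ this follows from \eqref{eq:mart}, and for Lipschitz $f$ from $|g_s|\le1$. The $M^i$ have zero covariations. Apply the upper Burkholder--Davis--Gundy inequality to their sum, and the lower one to each of them. This gives
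\[
\Big\|\frac1N\sum_iM^i_t\Big\|_{L^4}\le\frac CN\Big(\sum_i\|\langle M^i\rangle_t\|_{L^2}\Big)^{1/2}\le\frac CN\Big(\sum_i(1+\Delta_i)^2\Big)^{1/2}\le C\big(N^{-1/2}+m\sqrt h\big).
\]

\emph{Step 4: the drift.} We first bound four contributions in $L^4$. All of them vanish if $h=0$.
\begin{itemize}
\item The terms $r^i_s$ contribute at most $Cm\sqrt h$.
\item The other terms contribute at most $C\sqrt h$ over the times $s<h$.
\item For $s\ge h$, replacing $g_s(X^i_s)$ by $g_s(X^i_\us)$ costs at most
\[
C\int_0^2\min\{\tau^{-1/2},m\sqrt h\,\tau^{-1}\}\,d\tau\le Cm\sqrt h\log(e/h).
\]
\item For $s\ge h$, replacing $\ip{\rho_s}{b[\rho_s]\cdot g_s}$ by $\ip{\rho_\us}{b[\rho_\us]\cdot g_s}$ costs at most $Cm\sqrt h\int_0^t(t-s)^{-1/2}s^{-1/2}ds\le Cm\sqrt h$. This uses Proposition \ref{prop:sens}(b) and \eqref{eq:time}.
\end{itemize}
What remains is the integral over $h<s<t$ of
\[
\ip{\eta_\us}{b[\rho_\us]\cdot g_s}+\ip{\mu^N_\us}{(\hat b[\mu^N_\us]-b[\rho_\us])\cdot g_s}.
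\]
At time $\us>0$ the particles have a joint density and $\rho_\us$ is regular. Let $D(s)=\sup_{|f|\le1}\|\ip{\eta_s}f\|_{L^4}$, where continuous $f$ again suffice. By Proposition \ref{prop:sens}(a), the last display has $L^4$ norm at most $\|g_s\|_\infty(3RD(\us)+SW_1(\hat\nu,\nu)+6R/N)$. Altogether,
\[
\|\ip{\eta_t}f\|_{L^4}\le Cm\varepsilon+3R\int_0^t\|g_s\|_\infty D(\us)\,ds .
\]
For $|f|\le1$ we have $\|g_s\|_\infty\le a(t-s)$, so \eqref{eq:gronwall} gives $D\le Cm\varepsilon$ on $[0,2]$. Substituting this bound in the same inequality handles Lipschitz $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
Constants may now depend on $m_2(\mu_0)$. Let $\tau_h=h\lceil1/h\rceil\in[1,2]$ for $h>0$, and $\tau_0=1$. The times $t_j=j\tau_h$ are grid times. Given $t$, choose $J$ with $t_J\le t<t_{J+1}$. Set $\chi_0=\mu_0$, and $\chi_j=S_{\tau_h}\mu^N_{t_{j-1}}$ for $j\ge1$. The semigroup property gives
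\[
\mu^N_t-\mu_t=\big(\mu^N_t-S_{t-t_J}\mu^N_{t_J}\big)+\sum_{j=0}^J\eta^{(j)},\qquad\eta^{(j)}=S_{t-t_j}\mu^N_{t_j}-S_{t-t_j}\chi_j .
\]
Let $Y=m_1(\mu^N_0)-m_1(\mu_0)$ and $A=\{Y\le1\}\in\mathcal H_0$. Fix $f$ with $\|f\|_*\le1$.

We first work on $A$. By independence, $[\mu^N_0-\mu_0]_2\le CN^{-1/2}$. Theorem \ref{thm:stab} with $(p,q)=(2,\infty)$ then gives $[\one_A\eta^{(0)}]_2\le Ce^{-ct}N^{-1/2}$.

For $j\ge1$, condition on $\mathcal H_{t_{j-1}}$, which makes $\chi_j$ deterministic. Apply Theorem \ref{thm:stab} with $p=q=4$ to the conditional law. The Markov property, Lemma \ref{lem:block} and \eqref{eq:moments} give
\[
\E\big[\ip{\eta^{(j)}}f^2\,\big|\,\mathcal H_{t_{j-1}}\big]^{1/2}\le Ce^{-c(t-t_j)}\big(1+m_1(\mu^N_{t_{j-1}})\big)^{\ell+1}\varepsilon .
\]
Using \eqref{eq:moments} with $s=0$, we deduce $[\one_A\eta^{(j)}]_2\le Ce^{-c(t-t_j)}\varepsilon$. In the same way, Lemma \ref{lem:block} gives $[\one_A(\mu^N_t-S_{t-t_J}\mu^N_{t_J})]_2\le C\varepsilon$. Summing the geometric series yields $[\one_A(\mu^N_t-\mu_t)]_2\le C\varepsilon$.

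On $A^c$ we have $1+m_1(\mu^N_0)\le CY$. Moreover, $|\ip{\mu^N_t-\mu_t}f|\le C(1+m_1(\mu^N_t))$ always holds. By \eqref{eq:moments},
\[
\E\big[\one_{A^c}\ip{\mu^N_t-\mu_t}f^2\big]\le C\,\E Y^2\le C\,m_2(\mu_0)/N .\qedhere
\]
\end{proof}

\subsection{Other Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The upper bound is Theorem \ref{thm:algo} with $h=0$ and $\hat\nu=\nu$. For the lower bound, partition $\R^d$ into Borel sets $A_1,\dots,A_n$ of $\mu_t$-mass $1/n$. This is possible since $\mu_t$ is regular for $t>0$. The average of $\ip{\mu^N_t-\mu_t}f^2$ over the $2^n$ functions $f=\sum_j\pm\one_{A_j}$ equals
\[
\sum_j\Big(\mu^N_t(A_j)-\frac1n\Big)^2=\sum_j\mu^N_t(A_j)^2-\frac1n\ge\frac1N-\frac1n .
\]
Take expectations and let $n\to\infty$.

(b) By Plancherel's theorem, the integral is a numerical constant times
\[
\int_\R s^{-2}\,\big|\ip{\mu^N_t-\mu_t}{e^{is\theta\cdot x}}\big|^2ds .
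\]
The real and imaginary parts of $e^{is\theta\cdot x}$ have seminorm $\|\cdot\|_*$ at most $\min(1,|s|)$. The claim follows from (a), since $\int_\R\min(1,s^{-2})\,ds<\infty$.

(c) Let $e^i_s=b[\mu^N_s](X^i_s)-b[\mu_s](X^i_s)$. Exchangeability, Proposition \ref{prop:sens}(a) and part (a) give $\E|e^i_s|\le C/\sqrt N$ for all $s>0$. Let $\cT$ be associated with $b[\mu_s]$, and write $\mathbf X=(X^1,\dots,X^k)$. This process is $k$ copies of the diffusion with transition operators $\cT$, perturbed by the bounded drifts $e^i$. Take expectations in \eqref{eq:ito} on $\R^{kd}$ and iterate as in Appendix \ref{app:linear}. For $|\varphi|\le1$, this gives
\[
\E\varphi(\mathbf X_t)-\ip{\mu_t^{\otimes k}}\varphi=\sum_{i=1}^k\int_0^t\E\big[e^i_s\cdot\nabla_i\cT_{s,t}^{\otimes k}\varphi(\mathbf X_s)\big]\,ds .
\]
Lemma \ref{lem:reflection}, applied in the $i$-th variable, gives $\|\nabla_i\cT^{\otimes k}_{s,t}\varphi\|_\infty\le CK_c(t-s)$. Since $K_c$ is integrable, the right-hand side is at most $Ck/\sqrt N$.
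\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:algo}]
We have $W_1(\hat\nu^\theta,\nu^\theta)=\int_{-R}^R|F_\theta^{\hat\nu}-F^\nu_\theta|\,dy$, and the integrand has $L^2$ norm at most $1/(2\sqrt n)$ at each $y$. Hence $\|SW_1(\hat\nu,\nu)\|_{L^2}\le R/\sqrt n$. Apply Theorem \ref{thm:algo} conditionally on $\hat\nu$, and bound $[\mu_{Kh}-\pi]_2$ by Theorem \ref{thm:stab}.
\end{proof}

\end{document}
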